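# Knightian Robustness from Low Communication, with a Converse for XOR Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study combinatorial auctions with values in $[0,1]$. Each player knows his own valuation only up to $\delta$, holds arbitrary correct beliefs about his opponents' bids, and minimizes regret up to $\delta$. A mechanism is *robust with ratio* $\alpha$ if such players always obtain, in expectation, an $\alpha$ fraction of the maximum social welfare, less a small additive error. For inverse-polynomial $\delta$, we prove that

(a) if a deterministic polynomial-communication protocol achieves ratio $\alpha$ on a class of valuations, then a truthful-in-expectation mechanism (not necessarily computationally efficient) is robust with ratio $\alpha$ on that class; and

(b) conversely, if the class consists of all maxima of a family of polynomial-length clauses, then every finite mechanism robust with ratio $\alpha$ yields such a protocol, however large its strategy sets.

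The best robust ratio is $1$ for gross substitutes. In the worst case over the number of players, it is $1-1/e$ for XOS valuations, $1/2$ for subadditive valuations, and $\tilde\Theta(1/\sqrt m)$ for unrestricted valuations on $m$ goods. The impossibility results cover all finite and all truthful mechanisms.

# 1 Introduction

Chiesa, Micali and Zhu study the VCG mechanism for $n$ *Knightian* players, who know their values for the bundles of $m$ goods only up to $\delta$. They show that (1) in undominated strategies it can lose $(2^m-3)\delta$ in social welfare [CMZ14b], but (2) in pure regret-minimizing strategies it loses at most $2\min\{n,m\}\delta$ [CMZ14a]. The proof of (2) also covers players who miss the minimum regret by $\delta$, with twice the loss.

Result (2) assumes that a player knows nothing about his opponents, and it fails without this assumption. In a second-price auction, let a player of value $1$ bid $0$, and let a player of value $0$ bid $1$. If each knows the other's bid, neither has any regret, and the welfare is zero.

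This paper asks how much welfare can be guaranteed *whatever the players know about one another*. We normalize values to $[0,1]$, assume that no player's beliefs exclude the truth, and let players minimize regret up to $\delta$. The answer is governed by communication complexity, although we place no limit on communication or computation.

- On any class of valuations, short certificates of $\alpha$-optimality yield a truthful-in-expectation mechanism with ratio $\alpha$, up to a small error plus a polynomial multiple of the players' regret (Theorem 1).
- On *XOR classes*, which consist of all maxima of a family of clauses, every finite robust mechanism yields a deterministic protocol with the same ratio. The communication is polynomial in $n$, the clause length, $1/\delta$ and the inverse error (Theorem 2).
- For gross substitutes, XOS, subadditive and unrestricted valuations, we obtain essentially matching upper and lower bounds (Theorems 3 and 4).

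**Earlier work.** The closest result is Roughgarden's [Rou14]. He shows that nondeterministic communication lower bounds force bad approximate mixed equilibria in mechanisms with sub-doubly-exponentially many strategies. That restriction excludes direct mechanisms such as the VCG. Our Theorem 2 needs no such restriction, and Theorem 1 goes in the opposite direction. His equilibria have complete information. Ours are Bayesian in general, and pure with complete information when the mechanism is truthful.

Simultaneous first-price auctions attain ratio $1-1/e$ for XOS valuations [SyT13] and $1/2$ for subadditive valuations [FFGL13] under independent priors, but item bidding can perform very poorly under correlated priors [FFGL13]. Constant ratios under correlated priors are known for the VCG and Walrasian mechanisms with gross substitutes, assuming bounded overbidding [BLNP14]. We assume neither independence nor bounded overbidding.

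Truthful mechanisms without bad exact equilibria are the subject of secure implementation [SSY07]. Mixing a mechanism with a test that penalizes lies is an idea of [NST12, FKKV13]. In a combinatorial auction, however, testing a random bundle catches a given lie with probability only $2^{-m}$. Our test checks a certificate instead.

# 2 Model

There are $n$ players and $m$ goods. An allocation $A=(A_1,\dots,A_n)$ gives the players disjoint subsets of $[m]$. A valuation is a function $\theta_i:2^{[m]}\to[0,1]$ with $\theta_i(\varnothing)=0$. For a lottery $z_i$ over bundles, $\theta_i(z_i)$ denotes its expected value. We compare valuations bundle by bundle, and call their bundle-wise maximum $\theta_i\vee\theta_i'$ their *join*.

A *class* is a product $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_n$ of nonempty sets of valuations. The designer knows $\mathcal C$, which contains the true profile $\theta^*$. Utility is value minus price, and $U_i(\theta_i,\omega)$ is the expected utility of a random outcome $\omega$.

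## 2.1 Social Welfare, Mechanisms, and Regret

**Social welfare.** Let $\mathrm{SW}(\theta,A)=\sum_i\theta_i(A_i)$ and $\mathrm{MSW}(\theta)=\max_A\mathrm{SW}(\theta,A)$. For a random outcome, $\mathrm{SW}$ denotes the expectation.

**Mechanisms.** A mechanism $M$ has strategy sets $\mathcal S_i$. It maps each strategy profile to a random allocation and prices of finite expectation. It is *finite* if every $\mathcal S_i$ is finite. It is *truthful* if $\mathcal C_i\subseteq\mathcal S_i$ and, for each $\theta_i\in\mathcal C_i$, reporting $\theta_i$ maximizes $i$'s expected utility against every $s_{-i}$.

**Ex post regret.** At a strategy profile $s$, a player with valuation $\theta_i$ has ex post regret

$$r_i(\theta_i,s)\stackrel{\text{def}}{=}\sup_{s_i'}U_i\big(\theta_i,M(s_i',s_{-i})\big)-U_i\big(\theta_i,M(s)\big).$$

## 2.2 Knightian Players with Beliefs

To avoid measurability questions, all distributions in this subsection have finite support.

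As in [CMZ14a], player $i$ has a *candidate set* $K_i\subseteq\mathcal C_i$ containing $\theta_i^*$. It is *$\delta$-approximate* if any two of its members differ by at most $\delta$ on every bundle.

**Definition 2.1.** *A* belief *of player $i$ is a nonempty set $B_i$ of distributions over $K_i\times\mathcal S_{-i}$. The* regret *of a mixed strategy $\sigma_i$ is*

$$R_i(B_i,\sigma_i)\stackrel{\text{def}}{=}\sup_{\beta\in B_i}\ \mathbb E_{(\theta_i,s_{-i})\sim\beta}\ \mathbb E_{s_i\sim\sigma_i}\ r_i(\theta_i,s).$$

*The strategy is* $\delta$-regret-minimizing *if $R_i(B_i,\sigma_i)\le R_i(B_i,s_i')+\delta$ for every pure strategy $s_i'$.*

When $B_i$ contains all distributions, $R_i$ is the regret of [CMZ14a]. When $B_i$ is a singleton, minimizing $R_i$ is maximizing expected utility. For intermediate notions, see [HB04, Hay08, RS10].

**Definition 2.2.** *A* scenario *is a joint distribution of the true profile $\theta^*$, the played profile $s$, and the players' information $I_1,\dots,I_n$. The information $I_i$ determines $K_i$, $B_i$ and $\sigma_i$. Conditionally on $I_i$,*

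1. *$s_i$ has law $\sigma_i$ and is independent of $(\theta_i^*,s_{-i})$; and*
2. *the law of $(\theta_i^*,s_{-i})$ belongs to $B_i$ (the belief is* correct*).*

*It is a* $\delta$-scenario *if every $K_i$ is $\delta$-approximate and every $\sigma_i$ is $\delta$-regret-minimizing.*

**Definition 2.3.** *A mechanism $M$ is* $(\alpha,\varepsilon,\delta)$-robust *on $\mathcal C$ if, in every $\delta$-scenario,*

$$\mathbb E\,\mathrm{SW}(\theta^*,M(s))\ \ge\ \alpha\,\mathbb E\,\mathrm{MSW}(\theta^*)-\varepsilon .$$

In the hypotheses of all results, $\alpha,\varepsilon,\delta\in(0,1]$.

## 2.3 Protocols, Certificates, and XOR Classes

An *$(\alpha,\varepsilon)$-protocol* for $\mathcal C$ is a deterministic blackboard protocol among obedient players who know their own valuations exactly. On each $\theta\in\mathcal C$, its transcript determines an allocation $A$ with $\mathrm{SW}(\theta,A)\ge\alpha\,\mathrm{MSW}(\theta)-\varepsilon$.

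**Definition 2.4.** *An* $(\alpha,\varepsilon)$-certificate system *of length $c\ge1$ for $\mathcal C$ is a set $Q$ of at most $2^c$ valuation profiles, not necessarily in $\mathcal C$, such that every $v\in\mathcal C$ has some $q\in Q$ with*

$$v\le q\qquad\text{and}\qquad\alpha\,\mathrm{MSW}(q)\le\mathrm{MSW}(v)+\varepsilon .$$

**Definition 2.5.** *For an integer $b\ge1$, a class $\mathcal C$ is an* XOR class with $b$-bit clauses *if each $\mathcal C_i$ consists of the joins of all nonempty subsets of a set $L_i$ of at most $2^b$ valuations, called* clauses.

For values on a finite grid, single-minded clauses generate all monotone valuations. Additive clauses with weights on a grid generate the corresponding XOS valuations.

# 3 Results

## 3.1 From Certificates to Robustness

**Theorem 1.** *Let $\mathcal C$ be any class with an $(\alpha,\varepsilon)$-certificate system of length $c$. There is a truthful mechanism $M$, with $\mathcal S_i=\mathcal C_i$, such that for all $\theta,v\in\mathcal C$,*

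$$\mathrm{SW}(\theta,M(v))\ \ge\ \alpha\,\mathrm{MSW}(\theta)-4\varepsilon-\frac{24n^4c}{\varepsilon^3}\sum_i r_i(\theta_i,v). \tag{3.1}$$

*Consequently, $M$ is $(\alpha,5\varepsilon,\delta)$-robust for $\delta=\varepsilon^4/(72n^5c)$. Each price is nonnegative and at most the player's reported value for the bundle he receives.*

**Discussion.** Inequality (3.1) holds at every profile. It therefore applies to approximate Bayes–Nash equilibria under any correlated prior. It also applies to no-regret learners with fixed valuations, since in a truthful mechanism external regret is the sum of the ex post regrets.

The proof in [CMZ14a] shows that low regret forces essentially accurate reports. Here the reports may remain very inaccurate, and we show only that the allocation is good. The obstacle is that several players can misreport so that none gains by correcting his report alone. We remove it by occasionally optimizing a *smooth* concave relaxation of the welfare. For such a function, a point that no single player can improve much is nearly optimal globally.

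The relaxation uses the logarithmic cost function of [Han07]. We implement its solution by scaling it down, as in [LS11].

**Proof.** We first describe a rule that will be used twice.

**The reserve rule.** Let $Z$ be a nonempty compact set of profiles $z=(z_1,\dots,z_n)$ of lotteries over bundles, not necessarily jointly feasible. Let $\Gamma:Z\to\mathbb R$ be continuous. For any valuation profile $v$, put

$$W(v,z)=\sum_iv_i(z_i)-\Gamma(z),\qquad F(v)=\max_{z\in Z}W(v,z),$$

and fix a maximizer $z(v)$. Assume that $0\le F\le2n$ on $\mathcal C$.

On reports $v\in\mathcal C$, draw $t$ uniformly from $[-2n,2n]$. If $t>F(v)$, nothing is awarded and nothing is paid. Otherwise, player $i$ is awarded the lottery $z_i(v)$ at the price

$$\pi_i=\max\{F(0,v_{-i}),t\}-F(v)+v_i(z_i(v)).$$

Since $F(v)-v_i(z_i(v))\le F(0,v_{-i})\le F(v)$, we have $0\le\pi_i\le v_i(z_i(v))$.

Fix $\theta,v\in\mathcal C$, write $z=z(v)$, and define

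$$e_i=\theta_i(z_i)-v_i(z_i),\qquad d_i=F(\theta_i,v_{-i})-W\big((\theta_i,v_{-i}),z\big)\ge0 .$$

**Claim 3.1.** *If his award is carried out, player $i$ maximizes his utility by reporting truthfully. His ex post regret $\hat r_i$ in the reserve rule satisfies*

$$d_i\le2\hat r_i\qquad\text{and}\qquad|d_i+e_i|\le\frac{\varepsilon}{2n}+\frac{4n^2}{\varepsilon}\hat r_i .$$

*Proof of Claim 3.1.* Write $F=F(v)$ and $F_i=F(\theta_i,v_{-i})$, so that $F_i-F=d_i+e_i$. Player $i$'s utility is $G-\max\{F(0,v_{-i}),t\}$, where $G=F_i-d_i$ if $t\le F$, and $G=t$ otherwise. The subtracted term does not depend on his report. Moreover $G\le\max\{F_i,t\}$, with equality when he reports $\theta_i$. This proves truthfulness.

The difference $\max\{F_i,t\}-G$ is the sum of two terms: $d_i$ when $t\le F$, and $|F_i-t|$ when $t$ lies between $F$ and $F_i$. Both $F$ and $F_i$ lie in $[0,2n]$, so

$$\hat r_i\ \ge\ \frac{d_i}{2}+\frac{(d_i+e_i)^2}{8n}.$$

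Thus $d_i\le2\hat r_i$ and $|d_i+e_i|\le\sqrt{8n\hat r_i}$. The claim follows from the AM–GM inequality. □

**The mechanism.** Let $Q$ be the certificate system. We use two instances of the reserve rule.

- In the *value test*, $Z$ is the set of allocations and $\Gamma=0$. Thus $F=\mathrm{MSW}$. We take $z(v)$ to be the VCG allocation $A(v)$.
- In the *audit*, $Z$ is the set of all profiles of lotteries and, with $\tau=\varepsilon/c$,

$$\Gamma(z)=\tau\ln\left(\frac1{|Q|}\sum_{q\in Q}\exp\frac{\sum_iq_i(z_i)-\mathrm{MSW}(q)}{\tau}\right).$$

From now on, $W$, $F$ and $\Gamma$ refer to the audit. If $z$ is an allocation, every exponent above is nonpositive. Hence

$$W(v,A)\ge\mathrm{SW}(v,A)\quad\text{for every profile }v\text{ and allocation }A, \tag{3.2}$$

and in particular $F\ge0$. Next, let $q$ be a certificate for $v\in\mathcal C$. Keeping only its term gives $\Gamma(z)\ge\sum_iq_i(z_i)-\mathrm{MSW}(q)-\varepsilon$. Since $v\le q$, we get $F(v)\le\mathrm{MSW}(q)+\varepsilon\le2n$. So the audit is a valid instance of the reserve rule, and

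$$\alpha F(v)\le\mathrm{MSW}(v)+2\varepsilon. \tag{3.3}$$

Let $\gamma=\varepsilon/(4n)$. After collecting the reports, $M$ acts as follows.

1. With probability $1-2\gamma$, it runs the VCG mechanism.
2. With probability $\gamma$, it runs the value test.
3. With probability $\gamma$, it runs the audit, but carries out only the award (if any) of one uniformly random player $i$. That player receives $S\sim z_i(v)$ and pays $\pi_i\,v_i(S)/v_i(z_i(v))$, or zero if the denominator vanishes. The others receive and pay nothing.

The outcome is feasible, and the prices are as stated in the theorem. In the third branch, the selected player's expected payment is $\pi_i$. All three branches are therefore truthful, so their regrets are nonnegative and combine linearly. Writing $r_i^{\rm val}$ and $r_i^{\rm aud}$ for the regrets of Claim 3.1 in the two instances, we have

$$r_i(\theta_i,v)\ \ge\ \frac{\gamma}{n}\big(r_i^{\rm val}+r_i^{\rm aud}\big). \tag{3.4}$$

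In the value test, $-e_i\le d_i+|d_i+e_i|$. Claim 3.1 thus gives

$$\mathrm{SW}(\theta,A(v))\ \ge\ \mathrm{MSW}(v)-\frac\varepsilon2-\frac{6n^2}{\varepsilon}\sum_ir_i^{\rm val}. \tag{3.5}$$

The audit, in turn, bounds the *true* optimum by a quantity computed from the *reports*.

**Claim 3.2.** $\displaystyle \mathrm{MSW}(\theta)\le F(v)+\varepsilon+\frac{6n^2c}{\varepsilon^2}\sum_ir_i^{\rm aud}.$

*Proof of Claim 3.2.* Let $z$, $d_i$ and $e_i$ be those of the audit. Let $A$ be an optimal allocation for $\theta$, viewed as a profile of degenerate lotteries. For $\lambda\in[0,1]$, put

$$\phi_i(\lambda)=W\Big((\theta_i,v_{-i}),\ \big((1-\lambda)z_i+\lambda A_i,\ z_{-i}\big)\Big).$$

The function $\Gamma$ is convex and differentiable, so $W(\theta,\cdot)$ is concave and differentiable. Its derivative at $z$ in the direction $A-z$ is $\sum_i\phi_i'(0)$, because the derivative with respect to $z_i$ does not involve the other players' valuations. By (3.2),

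$$\mathrm{MSW}(\theta)\le W(\theta,A)\le W(\theta,z)+\sum_i\phi_i'(0)=F(v)+\sum_i\big(e_i+\phi_i'(0)\big). \tag{3.6}$$

Differentiating twice shows that $-\tau\phi_i''(\lambda)$ is the variance of $q_i(A_i)-q_i(z_i)$ when $q\in Q$ is drawn in proportion to its term in $\Gamma$. This random variable lies in $[-1,1]$, so $\phi_i''\ge-1/\tau$. Consequently,

$$d_i\ \ge\ \phi_i(\lambda)-\phi_i(0)\ \ge\ \lambda\phi_i'(0)-\frac{\lambda^2}{2\tau}.$$

Take $\lambda=\tau\varepsilon/n\le1$. Claim 3.1 then gives

$$\phi_i'(0)\le\frac{\varepsilon}{2n}+\frac{2nc}{\varepsilon^2}r_i^{\rm aud},\qquad e_i\le|d_i+e_i|\le\frac{\varepsilon}{2n}+\frac{4n^2}{\varepsilon}r_i^{\rm aud}.$$

Substituting into (3.6) proves the claim. □

We now finish the proof of Theorem 1. The first branch alone gives $\mathrm{SW}(\theta,M(v))\ge\mathrm{SW}(\theta,A(v))-\varepsilon/2$. Applying (3.5), (3.3) and Claim 3.2 in this order,

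$$\mathrm{SW}(\theta,M(v))\ge\alpha\,\mathrm{MSW}(\theta)-4\varepsilon-\frac{6n^2c}{\varepsilon^2}\sum_i\big(r_i^{\rm val}+r_i^{\rm aud}\big).$$

Together with (3.4), this proves (3.1).

Finally, consider a $\delta$-scenario. Fix $I_i$ and any $\theta_i'\in K_i$. For all $\theta_i\in K_i$ and all $v_{-i}$, truthfulness gives

$$\begin{aligned}U_i(\theta_i,M(\theta_i,v_{-i}))&\le U_i(\theta_i',M(\theta_i,v_{-i}))+\delta\\&\le U_i(\theta_i',M(\theta_i',v_{-i}))+\delta\\&\le U_i(\theta_i,M(\theta_i',v_{-i}))+2\delta .\end{aligned}$$

Thus $R_i(B_i,\theta_i')\le2\delta$, and so $R_i(B_i,\sigma_i)\le3\delta$. Since the belief is correct, $\mathbb E[r_i(\theta_i^*,s)\mid I_i]\le3\delta$. For the stated $\delta$, the last term of (3.1) therefore has expectation at most $\varepsilon$. ■

## 3.2 From Robustness to Protocols

**Theorem 2.** *Let $\mathcal C$ be an XOR class with $b$-bit clauses. If some finite or truthful mechanism is $(\alpha,\varepsilon,\delta)$-robust on $\mathcal C$, then $\mathcal C$ has an $(\alpha,4\varepsilon)$-protocol that uses $O\big(n^6b^2/(\varepsilon^4\delta^2)\big)$ bits.*

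**Discussion.** The mechanism may be randomized, use arbitrarily large payments of either sign, and ask for arbitrarily long messages. Finiteness or truthfulness serves only to ensure that best responses and equilibria exist.

The proof does use the tolerance $\delta$ in Definition 2.1. Neither this theorem nor Theorem 4 makes a claim about players who always minimize regret exactly.

The first step shows that an additional clause can be planted in each player's valuation so that, almost always, he gains at most $\delta$ by acting on it. This yields a many-sample version of the correlation gap of [ADSY12]. The second step turns that inequality into a protocol. It is in the spirit of the elimination protocol of [AUY83] and of the container method [BMS15, SaT15].

**Proof.** Let $T=\lceil2n/(\varepsilon\delta)\rceil$. For a finitely supported distribution $\rho$ over valuation profiles, with marginals $\rho_i$, define the *sampled profile* $w$ by

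$$w_i=x_i^1\vee\dots\vee x_i^T,$$

where the $nT$ samples $x_i^k\sim\rho_i$ are independent. We state the first step for general classes, since we use it again later.

**Claim 3.3.** *Let $M$ be finite or truthful, and $(\alpha,\varepsilon,\delta)$-robust on a class $\mathcal C$. Suppose that, for each $i$, all joins of valuations in the support of $\rho_i$ belong to $\mathcal C_i$. Then*

$$\mathbb E\,\mathrm{MSW}(w)\ \ge\ \alpha\,\mathbb E_{x\sim\rho}\,\mathrm{MSW}(x)-2\varepsilon .$$

*Proof of Claim 3.3.* Draw independent uniform indices $k_i\in\{1,\dots,T\}$ and let $v_i=x_i^1\vee\dots\vee x_i^{k_i}$. The $v_i$ are independent, and $v\le w$.

Fix a Bayes–Nash equilibrium $\sigma$ of $M$ for this prior. If $M$ is finite, one exists by Nash's theorem. If $M$ is truthful, take truthful reporting. Draw $s_i\sim\sigma_i(v_i)$ independently, and define, for $\theta_i\in\mathcal C_i$,

$$u_i(\theta_i)=\max_{s_i'}\ \mathbb E_{s_{-i}}U_i\big(\theta_i,M(s_i',s_{-i})\big).$$

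The function $u_i$ is nondecreasing, and any two of its values differ by at most $1$.

Now draw $x\sim\rho$, independently of everything else, and put

$$g_i=u_i(v_i\vee x_i)-u_i(v_i)\ge0 .$$

Conditionally on $k_i=k$, the valuation $v_i\vee x_i$ is the join of $k+1$ independent samples from $\rho_i$. Averaging over $k$ therefore telescopes, and

$$\mathbb E\,g_i\le1/T. \tag{3.7}$$

Define a scenario as follows. The true valuation is $\theta_i^*=v_i\vee x_i$ if $g_i\le\delta$, and $\theta_i^*=v_i$ otherwise. Player $i$ has information $I_i=(x,v_i)$ and candidate set $\{\theta_i^*\}$. His belief contains only the true conditional law, and he plays $s_i$. Note that $s_{-i}$ is independent of $I_i$.

Let $A$ be the resulting allocation, and let $h_i=\mathbb E[\theta_i^*(A_i)-v_i(A_i)\mid I_i]$. Player $i$'s expected utility is $u_i(v_i)+h_i$, while the best he could obtain is $u_i(\theta_i^*)$. Hence

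$$0\le h_i\le u_i(\theta_i^*)-u_i(v_i)\le\min\{g_i,\delta\}.$$

In particular, he is within $\delta$ of a best response. Since his belief is a singleton, his strategy is $\delta$-regret-minimizing, and this is a $\delta$-scenario. By (3.7), its welfare satisfies

$$\mathbb E\,\mathrm{SW}(\theta^*,A)=\mathbb E\,\mathrm{SW}(v,A)+\sum_i\mathbb E\,h_i\le\mathbb E\,\mathrm{MSW}(w)+\frac nT .$$

On the other hand, $\theta_i^*\ge x_i$ unless $g_i>\delta$. By (3.7) and Markov's inequality,

$$\mathbb E\,\mathrm{MSW}(\theta^*)\ge\mathbb E\,\mathrm{MSW}(x)-\frac n{T\delta}.$$

Both error terms are at most $\varepsilon/2$, so the claim follows from robustness. □

*Remark.* When $M$ is truthful, one may define $u_i$ using the realized $v_{-i}$ and run the same argument conditionally on $v_{-i}$. Robustness is then needed only in deterministic scenarios, where each player knows his opponents' pure bids.

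We return to the XOR class $\mathcal C$.

**Claim 3.4.** *For every target $a\ge0$, there is a deterministic protocol with $O(n^3T^2b^2/\varepsilon)$ bits that, on each $\theta\in\mathcal C$, either*

*(a) finds an allocation $A$ with $\mathrm{SW}(\theta,A)>a$, or*

*(b) correctly concludes that $\alpha\,\mathrm{MSW}(\theta)\le a+3\varepsilon$.*

*Proof of Claim 3.4.* Say that player $i$ *owns* a clause $y\in L_i$ if $y\le\theta_i$. Each $\theta_i$ is the join of the clauses that $i$ owns. Therefore $\mathrm{MSW}(\theta)$ is the maximum of $\mathrm{MSW}(x)$ over profiles $x$ of owned clauses.

The protocol maintains public sets $Y_i\subseteq L_i$ containing all owned clauses. Initially $Y_i=L_i$. At the start of each round, let

$$H=\{x\in Y_1\times\dots\times Y_n:\ \alpha\,\mathrm{MSW}(x)>a+3\varepsilon\}.$$

If $H$ is empty, the protocol stops with conclusion (b). Otherwise, let $\rho$ be uniform on $H$. By Claim 3.3, its sampled profile satisfies $\mathbb E\,\mathrm{MSW}(w)>a+\varepsilon$.

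The players now try to fix the $nT$ samples, one at a time, to owned clauses. Let $\eta=\varepsilon/(nT)$, and suppose that the next sample belongs to player $i$. For $y$ in the support of $\rho_i$, let $\Delta(y)$ be the change in the conditional expectation of $\mathrm{MSW}(w)$, given the samples fixed so far, caused by fixing this sample to $y$. Call $y$ *good* if $\Delta(y)\ge-\eta$. The good clauses are determined by public information.

- If $i$ owns a good clause, he announces the first one, and the sample is fixed to it.
- Otherwise he says so, all good clauses are deleted from $Y_i$, and a new round begins with no samples fixed.

No owned clause is ever deleted. If all $nT$ samples are fixed, the resulting profile $w$ is public and satisfies $w\le\theta$ and $\mathrm{MSW}(w)>a+\varepsilon-nT\eta=a$. An optimal allocation for $w$ then gives (a).

It remains to bound the number of rounds. We have $\mathbb E_{y\sim\rho_i}\Delta(y)=0$. Also $\Delta\le1$, since changing one player's valuation changes $\mathrm{MSW}$ by at most $1$. If $p$ is the $\rho_i$-probability of the good clauses, it follows that

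$$0\le p-(1-p)\eta,\qquad\text{and so}\qquad p\ge\eta/2 .$$

As $\rho$ is uniform on $H$, each deletion removes at least an $\eta/2$ fraction of $H$. Initially $|H|\le2^{nb}$, so there are $O(nb/\eta)$ rounds. Each round uses at most $nT(b+1)$ bits. □

To prove Theorem 2, run Claim 3.4 for $a=0,\varepsilon,2\varepsilon,\dots$ until conclusion (b) first occurs. This happens at the latest when $a\ge n$. If it happens at $a=0$, output any allocation. Otherwise, output the allocation found for $a-\varepsilon$, whose welfare exceeds $a-\varepsilon\ge\alpha\,\mathrm{MSW}(\theta)-4\varepsilon$. There are $O(n/\varepsilon)$ targets, and $T=O(n/(\varepsilon\delta))$, which gives the stated number of bits. ■

The two theorems combine into a characterization.

**Corollary 1.** *Consider XOR classes indexed by $(n,m)$, with $\mathrm{poly}(n,m)$-bit clauses, and ratios $\alpha=\alpha(n,m)$. The following statements are equivalent, where each is required for all $\varepsilon$, and "polynomial" means polynomial in $n$, $m$ and $1/\varepsilon$.*

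1. *Some finite mechanism is $(\alpha,\varepsilon,\delta)$-robust with $1/\delta$ polynomial.*
2. *Some finite truthful mechanism is $(\alpha,\varepsilon,\delta)$-robust with $1/\delta$ polynomial.*
3. *Some $(\alpha,\varepsilon)$-protocol uses polynomially many bits.*
4. *Some $(\alpha,\varepsilon)$-certificate system has polynomial length.*

**Proof.** After rescaling $\varepsilon$, Theorem 1 gives $4\Rightarrow2$ and Theorem 2 gives $1\Rightarrow3$. The implication $2\Rightarrow1$ is immediate. We prove $3\Rightarrow4$ for *every* class, using the envelope idea of [NS06].

Take an $(\alpha,\varepsilon)$-protocol with $c$ bits. At its end, let each player announce his value for his bundle, rounded up to a multiple of $\varepsilon/n$. The profiles producing a given extended transcript form a product set $\mathcal D=\prod_i\mathcal D_i$. Let $q_i$ be the bundle-wise supremum of $\mathcal D_i$. Because $\mathcal D$ is a product, $\mathrm{MSW}(q)=\sup_{\theta\in\mathcal D}\mathrm{MSW}(\theta)$.

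Let $V$ be the sum of the announced values. Every profile in $\mathcal D$ gives the output allocation a welfare in $[V-\varepsilon,V]$. Hence every $v\in\mathcal D$ satisfies $v\le q$ and

$$\alpha\,\mathrm{MSW}(q)\le V+\varepsilon\le\mathrm{MSW}(v)+2\varepsilon .$$

These profiles $q$ form an $(\alpha,2\varepsilon)$-certificate system of length $c+O(n\log(2n/\varepsilon))$. ■

## 3.3 The Standard Valuation Classes

As usual, gross substitutes, submodular, XOS and subadditive valuations are taken to be monotone. Let $\alpha_n=1-(1-1/n)^n$.

**Theorem 3.** *For every $\varepsilon$, there is a truthful $(\alpha,\varepsilon,\delta)$-robust mechanism with $1/\delta=\mathrm{poly}(n,m,1/\varepsilon)$ and*

*(a) $\alpha=\Omega(1/\sqrt m)$ for unrestricted valuations;*

*(b) $\alpha=1/2$ for subadditive valuations;*

*(c) $\alpha=\alpha_n$ for XOS valuations;*

*(d) $\alpha=1$ for gross substitutes.*

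*Moreover, ratio $\alpha=1$ is attained with $1/\delta=\mathrm{poly}(n,\ell,1/\varepsilon)$ on every class whose valuations have $\ell$-bit descriptions.*

**Proof.** For the last statement, apply Theorem 1 with $Q=\mathcal C$ and error $\varepsilon/5$.

For the others, let $\mathrm{LP}(v)$ be the value of the configuration linear program. By duality,

$$\mathrm{LP}(v)=\min\Big\{\sum_iy_i+\sum_jp_j\ :\ y,p\ge0,\quad y_i+\sum_{j\in S}p_j\ge v_i(S)\ \text{ for all }i,S\Big\}.$$

The inequality $\mathrm{MSW}(v)\ge\alpha\,\mathrm{LP}(v)$ is known for each of the four pairs of class and ratio. See [LS11] for (a), [Fei09] for (b), [DNS10] for (c), and [KC82, BM97] for (d).

Since values are at most $1$, an optimal dual solution has all its coordinates in $[0,1]$. Round them up to multiples of $1/k$, where $k=\lceil(n+m)/\varepsilon\rceil$. For nonempty $S$, set

$$q_i(S)=\min\Big\{1,\ y_i+\sum_{j\in S}p_j\Big\}.$$

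Then $v\le q$ and $\mathrm{MSW}(q)\le\mathrm{LP}(v)+\varepsilon$. At most $(k+1)^{n+m}$ profiles arise in this way, and they form an $(\alpha,\varepsilon)$-certificate system. Replace $\varepsilon$ by $\varepsilon/5$ and apply Theorem 1. ■

**Theorem 4.** *Let $n\ge2$, $T=\lceil2n/(\varepsilon\delta)\rceil$ and $m\ge100\,n^2\varepsilon^{-2}\ln T$. Every finite or truthful $(\alpha,\varepsilon,\delta)$-robust mechanism satisfies*

*(a) $\alpha\le(1+3\varepsilon)/n$ on unrestricted, or even monotone, valuations;*

*(b) $\alpha\le\frac12+\frac{1+6\varepsilon}{2n}$ on subadditive valuations;*

*(c) $\alpha\le\alpha_n+2\varepsilon$ on XOS valuations;*

*(d) $\alpha\le\frac{97}{98}+2\varepsilon$ on submodular valuations, if $n=2$ and $m$ is even.*

**Discussion.** For fixed $n$ and $\varepsilon$, these bounds hold until $\delta$ is exponentially small in $m$. For constant $\varepsilon$ and $1/\delta=\mathrm{poly}(m)$, part (a) with $n=\Theta(\sqrt{m/\log m})$ gives $\alpha=O(\sqrt{(\log m)/m})$. Thus, for unrestricted valuations and players who minimize regret up to $\delta$, no finite or truthful mechanism retains the near-efficiency of [CMZ14a] under all correct beliefs. Part (d) shows that full efficiency, attainable for gross substitutes, already fails for submodular valuations. We do not determine the exact ratio for that class.

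The distributions below adapt the hard instances of [Nis02, DNS10, DV13].

**Proof.** In each case we choose $\rho$ and apply Claim 3.3. For (a)–(c), assign each good independently to a uniformly random player, obtaining a partition $(P_1,\dots,P_n)$. The valuation $x_i$ will depend only on $P_i$. The sampled profile is then built from $nT$ independent sets $P_i^k$, each of which contains each good independently with probability $1/n$.

*(a)* Let $x_i(S)=1$ if $S$ is nonempty and contains $P_i$, and $x_i(S)=0$ otherwise. Some $P_i$ is empty with probability at most $ne^{-m/n}$. Some two of the sampled sets are disjoint with probability at most $(nT)^2e^{-m/n^2}$. By the assumption on $m$, both probabilities are at most $1/T\le\varepsilon/(2n)$.

Outside the first event, $\mathrm{MSW}(x)=n$. Outside the second, at most one player can obtain value $1$ under $w$. Thus $\mathbb E\,\mathrm{MSW}(x)\ge n-\varepsilon/2$ and $\mathbb E\,\mathrm{MSW}(w)\le1+\varepsilon/2$. Claim 3.3 gives $\alpha n\le1+3\varepsilon$.

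*(b)* Modify the valuations in (a) by raising the value of every nonempty bundle to at least $1/2$. All their joins are subadditive. Now $\mathbb E\,\mathrm{MSW}(w)\le(n+1)/2+\varepsilon/2$, and so $\alpha n\le(n+1)/2+3\varepsilon$.

*(c)* Let $x_i(S)=\min\{1,\frac nm|S\cap P_i|\}$. These valuations are submodular, so their joins are XOS. The variable $\frac nm|P_i|$ has mean $1$ and variance at most $n/m$. Hence $\mathbb E\,\mathrm{MSW}(x)\ge n(1-\sqrt{n/m})$. On the other hand,

$$\mathrm{MSW}(w)\le\frac nm\max_{k_1,\dots,k_n}\big|P_1^{k_1}\cup\dots\cup P_n^{k_n}\big|.$$

Each of these $T^n$ unions has binomial size with parameters $m$ and $\alpha_n$. By the sub-Gaussian maximal inequality, the expected maximum is at most $m\alpha_n+\sqrt{mn\ln T/2}$. Claim 3.3 gives

$$\alpha\le\alpha_n+\sqrt{\frac nm}+\sqrt{\frac{n\ln T}{2m}}+\frac{2\varepsilon}n\le\alpha_n+2\varepsilon .$$

*(d)* By Hoeffding's inequality, two random sets of size $m/2$ share more than $m/3$ goods with probability at most $e^{-m/36}$. So there is a family $\mathcal P$ of $\lfloor e^{m/72}\rfloor\ge T^5$ sets of size $m/2$ whose pairwise intersections have size at most $m/3$. Their complements have the same property. For a set $P$ of size $m/2$, define

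$$y_P(S)=\frac{|S\cap P|-|S\setminus P|}{m},\qquad f_P(S)=\varphi\Big(\frac{|S|}m\Big)+\psi\big(y_P(S)\big),$$

where $\varphi(s)=2s-s^2$ and $\psi(y)=\max\{0,y-3/8\}^2$. Since $y_P\le1/2$, the second term is at most $1/64$. For distinct $P,P'\in\mathcal P$,

$$y_P(S)+y_{P'}(S)\le 2|P\cap P'|/m\le2/3. \tag{3.8}$$

We check that any join of functions $f_P$, with $P\in\mathcal P$, is a submodular valuation. Consider four sets $S$, $S\cup\{j\}$, $S\cup\{j'\}$ and $S\cup\{j,j'\}$, with distinct $j,j'\notin S$. On them, each $y_P$ varies by at most $2/m\le1/12$. By (3.8), at most one $P$ has a nonzero second term anywhere on these sets, so the join agrees there with a single $f_P$. The mixed second difference of its first term is $-2/m^2$. That of its second term is at most $2/m^2$, because $\psi'$ is $2$-Lipschitz. The join is therefore submodular.

All second terms vanish on $\varnothing$, on $[m]$, and on the sets $[m]\setminus\{j\}$. So each good has a nonnegative marginal value when added last, and submodularity implies monotonicity. The values of the join thus range from $0$ to $1$. The same argument applies to the family of complements.

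Let $\rho$ be the law of $(f_P,f_{\overline P})$ for uniform $P\in\mathcal P$. The allocation $(P,\overline P)$ shows that $\mathrm{MSW}(x)\ge98/64$.

Under $w$, by monotonicity, some optimal allocation has the form $(S,\overline S)$. Its two first terms sum to at most $3/2$, so $\mathrm{MSW}(w)\le98/64$ always. Moreover, $y_{\overline{P'}}(\overline S)=y_{P'}(S)$. By (3.8), both second terms can be nonzero only if the two players sampled a common member of $\mathcal P$. This has probability at most $T^2/|\mathcal P|\le\varepsilon$. Hence $\mathbb E\,\mathrm{MSW}(w)\le(97+\varepsilon)/64$, and Claim 3.3 gives $\alpha\le97/98+2\varepsilon$. ■
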